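\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dil}{\mathsf{d}}
\newcommand{\jj}{\mathsf{j}}
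\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Sharp PCG estimates for CR multigrid in 3D]
{Sharpness of the PCG estimate for a multigrid preconditioner for Crouzeix-Raviart discretization of 3D problems with jump coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the conjugate gradient method preconditioned by a multigrid $V$-cycle with conforming coarse spaces, for the Crouzeix-Raviart discretization of three-dimensional elliptic problems with jump coefficients. With $L$ levels, a jump $\cJ\ge L$ and $m_0$ floating subdomains, the known estimate gives an error reduction $\delta$ in $O(L(m_0\log\cJ+\log\delta^{-1}))$ iterations. We show that this count is attained, for a worst-case right hand side, when pairs of cubes with a large coefficient share an edge. The example uses uniform meshes and lexicographic Gauss-Seidel smoothing, and requires $L$ large, $\cJ\ge L^6$, $\delta<1/4$ and $m_0\log\cJ+\log\delta^{-1}=O(L)$. The reason is that one edge generates at least of the order of $L^2$ eigenvalues whose square roots are evenly spread. On the other hand, if the coefficient fails to be quasi-monotone only at vertices, then the effective condition number is bounded uniformly and the factor $L$ disappears. This explains a numerical observation of Zhu.
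\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In this paper, we determine how far one can improve the convergence estimate of a multigrid preconditioned conjugate gradient (PCG) algorithm for the Crouzeix-Raviart (CR) discretization of
\begin{equation}\label{eqn:model}
-\nabla\cdot(\kappa\nabla u)=f \mbox{ in }\Omega,\qquad u|_{\partial\Omega}=0.
\end{equation}
The Lipschitz polyhedron $\Omega\subset\RE^3$ is divided into finitely many connected polyhedral subdomains, on each of which $\kappa$ is a positive constant. We write $\cJ=\max\kappa/\min\kappa$ for the jump, and $m_0$ for the number of floating subdomains, that is, those with no face on $\partial\Omega$.

The preconditioner $B$ is the $V$-cycle of \cite{AHZZ11,Zhu}. It smooths on the CR space and then passes through $L+1$ nested conforming spaces. Zhu \cite{Zhu} gave the bound $\cK_{m_0}(BA)\le C_1^2L^2$ for the effective condition number, and from it the PCG estimate
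\begin{equation}\label{eqn:zhu}
\frac{\|u-u_k\|_A}{\|u-u_0\|_A}\le 2\,(C_0\cJ L^2)^{m_0}\left(\frac{C_1L-1}{C_1L+1}\right)^{k-m_0}.
\end{equation}
Thus each digit of accuracy may cost $O(L)$ iterations, and so may each digit of the jump, once for every floating subdomain. The 3D experiments in \cite{Zhu}, with two cubes touching at a vertex, look much better. There the effective condition number does not grow with $L$, and an explanation was left as an open question.

Estimates of the form \eqref{eqn:zhu} go back to Xu and Zhu \cite{XZ08} for conforming elements. They have been extended to discontinuous Galerkin methods \cite{AHZZ14}, bisection grids \cite{CHXZ} and reaction-diffusion problems \cite{KXZ}. For conforming elements and quasi-monotone coefficients, uniform bounds were proved in \cite{DSW}. Hu and Luo \cite{HL} recently separated the effects of bad vertices and bad edges on the weighted $L^2$ projection. The closest lower bounds we know are those of Oswald \cite{Osw99}, who found the worst-case condition number of the conforming BPX preconditioner under jumps.

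A lower bound for a condition number, however, is not a lower bound for PCG. Even if every eigenvalue is known up to a constant factor, the spectrum may consist of a few tight clusters, which PCG removes quickly (cf. \cite{Axe,BK}). Complexity bounds such as \cite{DEM} concern a worst case over a class of matrices, and do not apply to a given preconditioned system. To our knowledge, it was not known whether \eqref{eqn:zhu} describes the true behavior of the algorithm in any example.

Our main result is that it does. Take $m_0/2$ pairs of cubes with suitable large coefficients, each pair sharing an \emph{edge}. Use uniform Kuhn meshes and a fixed number of lexicographic Gauss-Seidel sweeps. If $L$ is large and $\cJ\ge L^6$, then for some right hand side
\begin{equation}\label{eqn:intro}
\frac{\|u-u_k\|_A}{\|u-u_0\|_A}\ge\min\Big\{\frac14,\ \cJ^{m_0/10}e^{-Ck/L}\Big\},\qquad 0\le k\le cL^2,
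\end{equation}
with $c,C$ independent of $L$, $\cJ$ and $m_0$ (Theorem~\ref{thm:main}). In this range, \eqref{eqn:zhu} can be improved only by constant factors in the exponents. In contrast, if quasi-monotonicity fails only at \emph{vertices}, then $\cK_{m_0}(BA)$ is bounded independently of $L$ and $\cJ$ (Theorem~\ref{thm:upper}), which answers the question in \cite{Zhu}. For two cubes, $\cJ=h^{-1}$ and tolerance $1/10$, PCG needs $O(|\log h|)$ iterations if the cubes share a vertex. If they share an edge, it needs of the order of $|\log h|^2$ iterations in the worst case.

To prove \eqref{eqn:intro}, we locate square roots of eigenvalues to within $O(L^{-2})$. Near the edge, a low mode is a wave in the level index. It is reflected at the finest level, and again at the level where the mesh size reaches its wavelength along the edge. Doubling this wavelength adds one level to the path, and hence changes the phase by a known amount. This lets us tune the phase without computing either reflection. We borrow the Birman-Schwinger reduction, the Lippmann-Schwinger equation and IMS localization from the theory of Schr\"odinger operators \cite{CFKS,RS}, and we prove the versions that we need.

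Section~\ref{sec:pre} fixes the notation and contains a sampling inequality for polynomials. In Section~\ref{sec:upper}, we prove the upper bounds and introduce the example. Section~\ref{sec:edge} analyzes the spectrum generated by an edge, and Section~\ref{sec:pcg} derives the lower bound for PCG.

We write $x\lesssim y$ for $x\le Cy$, and $x\simeq y$ for $x\lesssim y\lesssim x$. The constants never depend on $L$, on the values of $\kappa$, or on the iteration number. By $O(r^{-\infty})$ we mean a quantity bounded by $C_p(1+r)^{-p}$ for every $p$, uniformly in all other variables. Young's inequality always refers to the convolution estimate $\ell^1*\ell^2\subset\ell^2$.

\section{Preliminaries}
\label{sec:pre}

\subsection*{Finite Element Spaces}
Let $\cT_0$ be a conforming tetrahedral mesh that resolves the subdomains. Let $\cT_1,\dots,\cT_L$ be shape regular uniform refinements, with mesh sizes comparable to $h_l:=2^{-l}$, and put $h=h_L$. For $l\le L$, $V_l\subset H_0^1(\Omega)$ is the space of continuous piecewise linears on $\cT_l$. The space $V_{L+1}=V_h^{CR}$ consists of the piecewise linears on $\cT_L$ that are continuous at the barycenters of interior faces and vanish at those of boundary faces. The \emph{nodes} are the vertices for $l\le L$, and the barycenters of the faces for $l=L+1$.

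Gradients are taken elementwise. We write $\|v\|_{0,D}$ and $|v|_{1,D}$ for the $L^2(D)$ norms of $v$ and $\nabla v$, and
$$(v,w)_A=(Av,w)=\int_\Omega\kappa\nabla v\cdot\nabla w,\qquad \|v\|_{0,\kappa}^2=\int_\Omega\kappa v^2 .$$
The discrete problem is $Au=f$ in $V_h^{CR}$.

We use three standard facts. First, CR functions satisfy the Poincar\'e and Friedrichs inequalities on connected polyhedral domains \cite{Bre03}. Second, for $v\in V_h^{CR}$ and $\tau\in\cT_0$, averaging at the vertices gives a continuous piecewise linear $\tilde v$ on $\tau$ with \cite{Bre96,Bre03}
\begin{equation}\label{eqn:enrich}
h^{-1}\|v-\tilde v\|_{0,\tau}+|\tilde v|_{1,\tau}\lesssim|v|_{1,\tau}.
\end{equation}
Third, let $Q_l^\tau$ be the $L^2(\tau)$ projection onto the continuous piecewise linears on $\cT_l|_\tau$, without boundary conditions. Then \cite{BY,Osw94}
\begin{equation}\label{eqn:bpx}
\sum_{l}h_l^{-2}\|w-Q_l^\tau w\|_{0,\tau}^2\lesssim|w|_{1,\tau}^2,\qquad\forall w\in H^1(\tau).
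\end{equation}

\subsection*{The $V$-cycle in Matrix Form}
Fix the number $\nu\ge1$ of Gauss-Seidel sweeps; all constants may depend on it. Form a list $(\varphi_\alpha)$ of functions of unit energy as follows. Take the nodal basis of $V_{L+1}$ in the order of the sweep, $\nu$ times over. Do the same for $V_L,\dots,V_1$, and end with an $A$-orthonormal basis of $V_0$. Let $E$ be the product of the projections $v\mapsto v-(v,\varphi_\alpha)_A\varphi_\alpha$, applied in the order of the list. The symmetric $V$-cycle is given by
$$I-BA=E^*E,$$
with the adjoint taken in $(\cdot,\cdot)_A$. The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $BA$ lie in $(0,1]$.

Following Griebel \cite{Gri}, we work with coefficient vectors for the whole list. Put $\Phi\bc=\sum_\alpha c_\alpha\varphi_\alpha$, and let $\bA=\Phi^*\Phi$ be the Gram matrix. Let $\bT$ be its upper triangular part, including the unit diagonal, and let $\bM=\bT^*\bT$. The next lemma is a form of the identity of \cite{XZ02}.

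\begin{lemma}\label{lm:matrix}
The blocks coupling the levels $l$ and $l'$ satisfy
\begin{equation}\label{eqn:blocks}
\|\bA_{ll'}\|+\|\bT_{ll'}\|+\|\bM_{ll'}\|\lesssim2^{-|l-l'|/2},\qquad\mbox{and}\qquad \tfrac14I\le\bM\lesssim I .
\end{equation}
The eigenvalues of $BA$ are the nonzero eigenvalues of $\bM^{-1/2}\bA\bM^{-1/2}$, and
\begin{equation}\label{eqn:xz}
((BA)^{-1}v,v)_A\simeq\min_{v=\sum v_l,\ v_l\in V_l}\Big(\|v_0\|_A^2+\sum_{l=1}^{L+1}h_l^{-2}\|v_l\|_{0,\kappa}^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
For $l\ge1$ the diagonal blocks of $\bA$ and $\bT$ are sparse with bounded entries, and for $l=0$ they equal $I$. Let $l<l'$, $v\in V_l$ and $K\in\cT_l$. On $K$ the vector $\kappa\nabla v$ is constant. For $\varphi_\alpha$ on level $l'$ we have $\int_K\nabla\varphi_\alpha=0$ unless its node lies on $\partial K$. This includes CR functions, because their jumps have zero mean. The remaining supports cover a fraction $O(2^{l-l'})$ of $K$. So the Cauchy-Schwarz inequality gives the bounds for $\bA$ and $\bT$. The bound for $\bM$ follows from $\bM_{ll'}=\sum_{i\ge\max(l,l')}\bT_{il}^*\bT_{il'}$.

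Since $\bT+\bT^*=I+\bA\ge I$, we have $\|\bT\bc\|\ge\frac12\|\bc\|$. Forward substitution gives $E=I-\Phi(\bT^*)^{-1}\Phi^*$, and multiplying out gives $BA=\Phi\bM^{-1}\Phi^*$. This proves the claim on the eigenvalues. It also shows that the left side of \eqref{eqn:xz} equals $\min_{\Phi\bc=v}\langle\bM\bc,\bc\rangle$. Elementwise scaling then gives \eqref{eqn:xz}.
\end{proof}

The proof of \eqref{eqn:blocks} also applies to infinite lists, and to $\kappa\ge0$ if functions of zero energy are discarded.

\subsection*{PCG Convergence}
We assume exact arithmetic. The PCG iterates satisfy $u-u_k=p(BA)(u-u_0)$ for a real polynomial $p$ of degree at most $k$ with $p(0)=1$. Let $k(\delta)$ be the least $k$ such that $\|u-u_k\|_A\le\delta\|u-u_0\|_A$ for all data. Put $\cK_m(BA)=\lambda_{\max}/\lambda_{m+1}$ and $\cK=\cK_0$. The estimate behind \eqref{eqn:zhu} (cf. \cite[Section 13.2]{Axe}) gives
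\begin{equation}\label{eqn:CG}
k(\delta)\lesssim\sqrt{\cK_m(BA)}\,\big(m\log(2\cK(BA))+\log(2/\delta)\big).
\end{equation}
For a converse we need the following property of the spectrum.

\begin{definition}\label{def:thick}
A set $\Sigma\subset[0,t_0]$ is \emph{thick}, with constants $t_0,a,b>0$, if its points are at least $L^{-2}$ apart and every subinterval of $[0,t_0]$ of length $a/L$ contains at least $bL$ of them.
\end{definition}

The next lemma is a discrete inequality of Logvinenko-Sereda type (cf. \cite{Kov}).

\begin{lemma}\label{lm:sample}
There are $c,C>0$, depending only on $t_0,a,b$, with the following property. Let $L\ge C$, let $\Sigma$ be thick, and let $p$ be a real polynomial of degree at most $k$, where $1\le k\le cL^2$. Then $\tilde p(\lambda):=p(\lambda)(1-\lambda/t_0^2)^{7k}$ satisfies
$$\max_{[0,t_0^2]}|\tilde p|\le Ce^{Ck/L}\max_{t\in\Sigma}|p(t^2)|.$$
\end{lemma}
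\begin{proof}
Chebyshev's inequality gives $\max_{[0,t_0^2]}|p|\le14^k\max_{[0,t_0^2/4]}|p|$, and $14<(3/2)^7$. Hence $q(t)=\tilde p(t^2)$ attains its maximum modulus $Q$ on $[-t_0,t_0]$ at some $t_*\in[0,t_0/\sqrt2]$. The interval $I=[t_*,t_*+a/L]$ stays away from $\pm t_0$, and $\deg q\le16k$. So Bernstein's bound on ellipses gives $|q(z)|\le Qe^{C'k/L}$ for complex $z$ within $4a/L$ of $I$. By Cauchy's estimate, $|q^{(r)}|/r!\le Qe^{C'k/L}(4a/L)^{-r}$ on $I$.

Take $r=2+\lceil C'k/L\rceil$, which is at most $bL$ for suitable $c,C$. Choose $r$ points of $\Sigma\cap I$ that are at least $\lfloor bL/r\rfloor L^{-2}\ge b/(2rL)$ apart. The $i$-th Lagrange polynomial for these points is bounded on $I$ by $(2ar/b)^{r-1}/((i-1)!\,(r-i)!)$. The interpolation formula at $t_*$ therefore gives
$$Q\le Qe^{C'k/L}4^{-r}+\frac{(4ar/b)^{r-1}}{(r-1)!}\max_\Sigma|q|\le\frac Q2+e^r\Big(\frac{4a}b\Big)^{r-1}\max_{t\in\Sigma}|p(t^2)|. \qedhere$$
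\end{proof}

\section{Upper Bounds and an Example}
\label{sec:upper}

\subsection*{A Stable Decomposition}
A \emph{cell} is a closed tetrahedron of $\cT_0$, or the exterior $\RE^3\setminus\Omega$. On the exterior cell we set $\kappa=\infty$, and all functions are zero. For each closed simplex $\sigma$ of $\cT_0$, of any dimension, choose a cell $\tau_\sigma\supset\sigma$ with the largest coefficient. A \emph{chain around $\sigma$} is a sequence of cells in which consecutive cells share a face containing $\sigma$. Every tetrahedron $\tau\supset\sigma$ is joined to $\tau_\sigma$ by such a chain.

We call $\sigma$ \emph{regular} if, for each $\tau$, the chain can be chosen with all coefficients at least $\kappa_\tau$. Otherwise $\sigma$ is \emph{singular}. Regularity is a local form of the quasi-monotonicity of \cite{DSW}, and only vertices and edges can be singular.

Given $v\in V_h^{CR}$, put $u_l^\tau=Q_l^\tau\tilde v$, and let $\bar v_\tau$ be the mean of $v$ on $\tau$. For cells $\tau,\tau'\supset\sigma$, define
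$$\rho_\sigma(\tau,\tau')^2=\sum_{l=0}^L\ \sum_{x}h_l\,|u_l^\tau(x)-u_l^{\tau'}(x)|^2,$$
where $x$ runs over the vertices of $\cT_l$ in $\sigma$. As in \cite{DSW,Osw99}, we glue the $u_l^\tau$ by giving priority to the largest coefficient.

\begin{lemma}\label{lm:decomp}
Let $\kappa\ge0$ and $v\in V_h^{CR}$. There are $u_l\in V_l$ such that
\begin{equation}\label{eqn:decomp}
\sum_{l=0}^Lh_l^{-2}\|v-u_l\|_{0,\kappa}^2\lesssim\|v\|_A^2+\sum_{\sigma\ \rm singular}\ \sum_{\tau\in\cT_0,\ \tau\supset\sigma}\kappa_\tau\,\rho_\sigma(\tau,\tau_\sigma)^2 .
\end{equation}
If $\kappa>0$, the right side also bounds $((BA)^{-1}v,v)_A$. Moreover,
\begin{align}
\rho_\sigma(\tau,\tau')^2&\lesssim\sum_{\tau''\supset\sigma}|v|_{1,\tau''}^2,\label{eqn:chain}\\
\rho_\sigma(\tau,\tau')^2&\lesssim\big(|v|_{1,\tau}^2+|v|_{1,\tau'}^2+|\bar v_\tau-\bar v_{\tau'}|^2\big)\times
\begin{cases}1,&\sigma\mbox{ a vertex},\\ L^2,&\sigma\mbox{ an edge}.\end{cases}\label{eqn:hardy}
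\end{align}
The constants do not depend on the number of cells.
\end{lemma}
\begin{proof}
Fix $\tau$. Put $u_{-1}^\tau=\bar v_\tau$, $u_{L+1}^\tau=v|_\tau$ and $b_l=h_l^{-1}\|u_l^\tau-u_{l-1}^\tau\|_{0,\tau}$. By \eqref{eqn:enrich}, \eqref{eqn:bpx} and the Poincar\'e inequality,
\begin{equation}\label{eqn:local}
\sum_{l=0}^Lh_l^{-2}\|v-u_l^\tau\|_{0,\tau}^2+\sum_{l=0}^{L+1}b_l^2\lesssim|v|_{1,\tau}^2 .
\end{equation}
For a face $\sigma_2$, an edge $\sigma_1$ and a vertex $x$ of $\tau$, inverse inequalities give
\begin{gather*}
h_l^{-1/2}\|v-u_l^\tau\|_{0,\sigma_2}\lesssim\sum_{i>l}2^{(l-i)/2}b_i,\qquad
\|u_l^\tau-\bar v_\tau\|_{0,\sigma_1}\lesssim\sum_{i\le l}b_i,\\
h_l^{1/2}|u_l^\tau(x)-\bar v_\tau|\lesssim\sum_{i\le l}2^{(i-l)/2}b_i .
\end{gather*}
The last two bounds imply \eqref{eqn:hardy}, by the Cauchy-Schwarz inequality and Young's inequality respectively.

Suppose that $\tau$ and $\tau'$ share a face $\sigma_2\supset\sigma$. The jump $[v]$ has zero mean on each fine face, so $h^{-1}\|[v]\|_{0,\sigma_2}^2\lesssim|v|_{1,\tau}^2+|v|_{1,\tau'}^2$. With the first bound above, this yields
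$$\rho_\sigma(\tau,\tau')^2\lesssim\sum_{l=0}^Lh_l^{-1}\|u_l^\tau-u_l^{\tau'}\|_{0,\sigma_2}^2\lesssim|v|_{1,\tau}^2+|v|_{1,\tau'}^2 .$$
The triangle inequality along a chain proves \eqref{eqn:chain}. For regular $\sigma$, it also bounds $\kappa_\tau\rho_\sigma(\tau,\tau_\sigma)^2$ by the energy of $v$ on the tetrahedra containing $\sigma$.

Define $u_l(x)=u_l^{\tau_\sigma}(x)$ at each vertex $x$ of $\cT_l$, where $\sigma$ is the smallest simplex containing $x$. Then $u_l\in V_l$, and
$$\sum_lh_l^{-2}\|u_l-u_l^\tau\|_{0,\tau}^2\lesssim\sum_{\sigma\subset\tau}\rho_\sigma(\tau,\tau_\sigma)^2.$$
Together with \eqref{eqn:local}, this proves \eqref{eqn:decomp}. Finally, insert $v=u_0+\sum_{l=1}^L(u_l-u_{l-1})+(v-u_L)$ in \eqref{eqn:xz}, and use $|u_0|_{1,\tau}\lesssim\|u_0-\bar v_\tau\|_{0,\tau}\lesssim\|v-u_0\|_{0,\tau}+|v|_{1,\tau}$.
\end{proof}

\begin{theorem}\label{thm:upper}
For any ordering of the sweeps, and with constants that may depend on $\cT_0$,
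$$\lambda_1(BA)\gtrsim\cJ^{-1},\qquad\cK_{m_0}(BA)\lesssim L^2 .$$
If no edge of $\cT_0$ is singular, then $\cK_{m_0}(BA)\lesssim1$. If $\Omega=(0,1)^3$, with $\kappa=1$ on $(\frac14,\frac12)^3\cup(\frac12,\frac34)^3$ and $\kappa=\varepsilon\le1$ elsewhere, then $\cK_1(BA)\lesssim1$.
\end{theorem}
\begin{proof}
The first bound follows from Lemma~\ref{lm:decomp} and \eqref{eqn:chain}. Next let $v$ have zero mean on each floating subdomain. The Poincar\'e and Friedrichs inequalities give $\sum_{\tau\in\cT_0}\kappa_\tau\bar v_\tau^2\lesssim\|v\|_A^2$. Since $\kappa_\tau\le\kappa_{\tau_\sigma}$, \eqref{eqn:hardy} shows that $((BA)^{-1}v,v)_A\lesssim L^2\|v\|_A^2$, and the factor $L^2$ is absent if no edge is singular. The minimax principle gives both bounds for $\cK_{m_0}$.

In the last case, only the common vertex of the cubes can be singular. Impose the single condition that $v$ has the same mean on both cubes. For $\tau$ outside the cubes, use \eqref{eqn:chain}. For $\tau$ inside, use \eqref{eqn:hardy} and the Poincar\'e inequality on each cube.
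\end{proof}

The bound $\cK_{m_0}\lesssim L^2$ is the one stated in \cite{Zhu}. The last case is the 3D test of that paper. Since $\|I-BA\|_A=1-\lambda_1$, the theorem accounts for both observations made there: the $V$-cycle converges uniformly in $L$ for a fixed jump, and $\cK_1$ is uniformly bounded.

\subsection*{Cubes Sharing an Edge}
The Kuhn mesh of size $s$ is the tetrahedral mesh of $\RE^3$ cut out by the planes $x_i\in s\ZZ$ and $x_i-x_{i'}\in s\ZZ$, $i\ne i'$.

\begin{example}\label{ex:edge}
Let $P\ge1$ and $\Omega=(-2,2)^2\times(-1,2P)$. For $i=1,\dots,P$, put
$$\Omega_i^+=(0,1)^2\times(2i-2,2i-1),\qquad\Omega_i^-=(-1,0)^2\times(2i-2,2i-1),$$
and let $e_i$ be the common edge of these cubes. Let $\kappa=\cJ_i:=\cJ^{1-(i-1)/(2P)}$ on $\Omega_i^\pm$, and $\kappa=1$ elsewhere. The jump is $\cJ$, and $m_0=2P$. Let $\cT_l$ be the Kuhn mesh of size $2^{-l}$, and let every sweep visit the nodes in the lexicographic order of their coordinates.
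\end{example}

For $P=1$ this is, up to scaling, the 3D test of \cite{Zhu} with one cube moved vertically by its side length. From now on, constants are independent of $P$ unless they carry the subscript $P$.

\begin{lemma}\label{lm:outlier}
In Example~\ref{ex:edge} with $\cJ\ge L^4$, we have $\cJ_i^{-1}\lesssim\lambda_i\le C_P\cJ_i^{-1}$ for $i\le P$, and $\lambda_{P+1}\gtrsim L^{-2}$.
\end{lemma}
\begin{proof}
All singular simplices lie in the edges $e_r$. Suppose that $v$ has equal means on $\Omega_r^+$ and $\Omega_r^-$ for each $r<i$. In \eqref{eqn:decomp}, use \eqref{eqn:hardy} for the tetrahedra in these cubes and \eqref{eqn:chain} for all others. This gives $((BA)^{-1}v,v)_A\lesssim(L^2+\cJ_i)\|v\|_A^2$, where $\cJ_{P+1}$ is read as $1$. Since $\cJ_i\ge L^2$ for $i\le P$, the lower bounds follow.

Let $d$ be the distance to $\Omega_r^+$, and $d'$ the distance to the union of $\partial\Omega$ and the other cubes. Let $v^r\in V_h^{CR}$ interpolate $d'/(d+d')$ at the nodes. It equals $1$ on $\Omega_r^+$ and $0$ on the other cubes. Also $|\nabla v^r|\lesssim1+(h+\operatorname{dist}(\cdot,e_r))^{-1}$. Hence $v=\sum_{r\le i}t_rv^r$ satisfies $\|v\|_A^2\le C_PL|t|^2$.

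Given a splitting $v=\sum v_l$, the partial sums $u_l=v_0+\dots+v_l$ are continuous for $l\le L$. Young's inequality and an inverse inequality in each cube give
\begin{align*}
\sum_{l=1}^{L+1}h_l^{-2}\|v_l\|_{0,\kappa}^2&\gtrsim\sum_{l=0}^Lh_l^{-2}\|v-u_l\|_{0,\kappa}^2\\
&\gtrsim\sum_{l=0}^L\sum_{r\le i}\cJ_r\big(\|t_r-u_l\|_{0,e_r}^2+\|u_l\|_{0,e_r}^2\big)\gtrsim L\cJ_i|t|^2 .
\end{align*}
The upper bounds now follow from \eqref{eqn:xz} and the minimax principle.
\end{proof}

\section{The Spectrum Generated by an Edge}
\label{sec:edge}

In this section, we show that the square roots of the eigenvalues in Example~\ref{ex:edge} contain a thick set. We construct approximate eigenvectors for an infinite edge with an infinite jump, and then transfer them to the example. All constants depend only on $\nu$. The matrices are real, but vectors may be complex.

\subsection*{A Model Problem}
Let $W^\pm=\{x\in\RE^3:\pm x_1>0,\ \pm x_2>0\}$, $W=W^+\cup W^-$ and $\kappa=1_W$. We call the $x_3$-direction vertical. For $n\ge0$, the hat functions of the Kuhn mesh of size $2^n$ are said to have \emph{depth} $n$. The CR basis functions of the unit mesh also have depth $0$. We keep the functions with node in $\overline W$ and restrict them to $W$. We normalize, repeat and order them as in the $V$-cycle. Then $\bA,\bT,\bM$ are bounded operators on $\ell^2$ that satisfy \eqref{eqn:blocks}. Blocks are now indexed by depth.

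For $n\in\ZZ$, let $E_n\subset L^2(\RE)$ consist of the functions that are constant on the dyadic intervals of length $2^n$. Put $\cE=\bigoplus_{n\ge0}E_n$. Define $\Gamma_n^\pm v\in E_n$ on such an interval $I$ as the mean of $v$ over the cube $(\pm(0,2^n)^2)\times I$. Put
$$\Gamma_n=\Gamma_n^+-\Gamma_n^-,\qquad\bC\bc=(\Gamma_n\Phi\bc)_{n\ge0},\qquad\bG=\bM^{-1/2}(\bA+\bC^*\bC)\bM^{-1/2}.$$

\begin{lemma}\label{lm:gap}
The operator $\bC:\ell^2\to\cE$ satisfies $\|\bC_{nm}\|\lesssim2^{-|n-m|}$. The spectrum of $\bG$ lies in $\{0\}\cup[\gamma,\gamma^{-1}]$ for some $\gamma>0$. Every compactly supported CR function $v$ satisfies
\begin{equation}\label{eqn:grad}
\sum_{n\ge0}\|\Gamma_nv-\Gamma_{n+1}v\|^2\lesssim|v|_{1,W}^2 .
\end{equation}
\end{lemma}
\begin{proof}
For any $d\in L^2(W^\pm)$ we have $\|\Gamma_n^\pm d\|\le2^{-n}\|d\|_{0,W^\pm}$. Let $\tr$ denote the trace on the vertical axis. If $d$ is continuous and piecewise linear on the mesh of size $2^m$, then inverse inequalities give
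\begin{equation}\label{eqn:tr}
\|\tr d\|\lesssim2^{-m}\|d\|_{0,W^\pm},\qquad\|\Gamma_n^\pm d-\tr d\|\lesssim2^{n-m}\,2^{-m}\|d\|_{0,W^\pm}\quad(n\le m).
\end{equation}
The two traces cancel in $\Gamma_nd$, so the bound on $\bC_{nm}$ follows.

Apply Lemma~\ref{lm:decomp} to $v$ on the box $(-R,R)^3$, where $R$ is a large power of $2$. Use the coarse Kuhn mesh of size $R$ and the coefficient $1_{W^\pm}$. No simplex is singular, and \eqref{eqn:decomp} is invariant under scaling. We obtain compactly supported continuous piecewise linears $u_n^\pm$ on the meshes of size $2^n\le R$, and we set $u_n^\pm=0$ for $2^n>R$. For large $R$,
$$\sum_{n\ge0}4^{-n}\|v-u_n^\pm\|_{0,W^\pm}^2\lesssim|v|_{1,W}^2 .$$
With $d_m^\pm=u_m^\pm-u_{m+1}^\pm$, we have
$$\Gamma_n^\pm v-\tr u_n^\pm=\Gamma_n^\pm(v-u_n^\pm)+\sum_{m\ge n}(\Gamma_n^\pm-\tr)d_m^\pm.$$
So \eqref{eqn:tr} and Young's inequality give
$$\sum_n\|\Gamma_n^\pm v-\tr u_n^\pm\|^2+\sum_n\|\tr d_n^\pm\|^2\lesssim|v|_{1,W}^2,$$
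which implies \eqref{eqn:grad}.

Let $u_n$ take the nodal values of $u_n^+$ in $\overline{W^+}$, and those of $u_n^-$ elsewhere. Then $2^{-n}\|u_n-u_n^-\|_{0,W^-}\lesssim\|\tr(u_n^+-u_n^-)\|$. The splitting $v=(v-u_0)+\sum_n(u_n-u_{n+1})$ therefore gives a finitely supported $\bc'$ with
$$\Phi\bc'=v,\qquad\|\bc'\|^2\lesssim|v|_{1,W}^2+\sum_n\|\Gamma_nv\|^2.$$
If $v=\Phi\bc$ with $\bc$ finitely supported, then $\bc-\bc'$ lies in the kernel of $\bA+\bC^*\bC$. By density, the squared distance from any $\bc$ to this kernel is $\lesssim\langle(\bA+\bC^*\bC)\bc,\bc\rangle$. Since $\bM\simeq I$, this gives the gap for $\bG$.
\end{proof}

Fix a smooth compactly supported $\chi$ that equals $1$ on $[\gamma,\gamma^{-1}]$ and vanishes below $\gamma/2$. For $|\lambda|\le\gamma/4$, put $\chi_\lambda(t)=\chi(t)/(t-\lambda)$ and
$$Y(\lambda)=\bM^{-1/2}\chi_\lambda(\bG)\bM^{-1/2}\bC^*,\qquad H(\lambda)=I-\bC Y(\lambda).$$
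The operator $H(\lambda)$ is self-adjoint on $\cE$. The range of $\bM^{-1/2}\bC^*$ is orthogonal to $\ker\bG$. Hence $\bc=Y(\lambda)w$ solves $(\bA+\bC^*\bC-\lambda\bM)\bc=\bC^*w$, and so
\begin{equation}\label{eqn:BS}
(\bA-\lambda\bM)\bc=\bC^*H(\lambda)w,\qquad\bC\bc=w-H(\lambda)w .
\end{equation}
It thus suffices to find $w$ for which $H(\lambda)w$ is small. Completing the square gives
\begin{equation}\label{eqn:H0}
\langle H(0)w,w\rangle=\inf_v\Big(|v|_{1,W}^2+\sum_n\|\Gamma_nv-w_n\|^2\Big)\gtrsim\sum_{n\ge0}\|w_n-w_{n+1}\|^2 .
\end{equation}
Here $v$ runs over the compactly supported CR functions, and the inequality follows from \eqref{eqn:grad}.

\subsection*{Locality}
Let $\dil f=2^{-1/2}f(\cdot/2)$. This is a unitary operator on $L^2(\RE)$ that maps $E_n$ onto $E_{n+1}$. The next lemma says that $H$ is almost dilation invariant at large depth, and almost scalar on slowly varying functions.

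\begin{lemma}\label{lm:local}
There are operators $H_{nm}^\infty:E_m\to E_n$ $(n,m\in\ZZ)$ with $H_{n+1,m+1}^\infty=\dil H_{nm}^\infty\dil^{-1}$, and real numbers $\bar H_{nm}=\bar H_{mn}$ $(n,m\ge0)$ and $F_n=F_{-n}$, such that
\begin{align}
\|H_{nm}\|+\|H_{nm}^\infty\|+|\bar H_{nm}|+|F_{n-m}|&=O(|n-m|^{-\infty}),\label{eqn:L1}\\
\|H_{nm}-H_{nm}^\infty\|+|\bar H_{nm}-F_{n-m}|&=O((n+m)^{-\infty}),\label{eqn:L2}\\
\|(H_{nm}-\bar H_{nm})|_{E_j}\|+\|(H_{nm}^\infty-F_{n-m})|_{E_j}\|&=O((j-\max(n,m))^{-\infty})\label{eqn:L3}
\end{align}
for $j\ge\max(n,m)$. The bounds in \eqref{eqn:L1} and \eqref{eqn:L3} for $H^\infty$ and $F$ hold for all $n,m\in\ZZ$. All these quantities are smooth in $\lambda$, and the bounds hold uniformly for each $\lambda$-derivative.
\end{lemma}
\begin{proof}
Give $E_n$ the orthonormal basis $2^{-n/2}1_I$. To this basis vector we assign the depth $n$ and the node $(0,0,\inf I)$. All our operators are then matrices on $\ell^2\oplus\cE$. A \emph{column} is the set of indices obtained from one index of depth $n$ by the vertical translations $2^n\ZZ$. Dilation by $2$ maps the indices of depth $n\ge1$ onto those of depth $n+1$. We call a bounded real matrix \emph{local of order $r\ge1$} if both it and its transpose have the following properties.
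\begin{enumerate}
\item An entry with depths $n,m$ vanishes unless $|n-m|\le r$ and the two nodes are within $2^{n+r}$ of each other.
\item Vectors that are constant on each column are mapped to such vectors.
\item An entry with $n,m\ge r$ is unchanged when both indices are dilated.
\end{enumerate}
The product of local matrices of orders $r$ and $r'$ is local of order $r+r'+1$. We call $X$ \emph{almost local} if $\|X-X_r\|=O(r^{-\infty})$ for some local $X_r$ of order $r$. Such matrices form an algebra closed under transposition.

If $X$ is symmetric and almost local, and $g\in C_c^\infty(\RE)$ is real, then $g(X)$ is almost local, with bounds controlled by the support and derivatives of $g$. Indeed, take $X_r$ symmetric. Fourier inversion and $\|e^{\ii tX}-e^{\ii tX_r}\|\le|t|\,\|X-X_r\|$ give $\|g(X)-g(X_r)\|=O(r^{-\infty})$. By Jackson's theorem, $g(X_r)$ is within $O(r^{-\infty})$ of a polynomial of degree $r$ in $X_r$. That polynomial is local of order $O(r^2)$.

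We claim that the truncations of $\bA,\bT,\bC$ to $|n-m|\le r$ are local of order $r+O(1)$. Properties (1) and (3) are clear. For (2), the sum of the hat functions in a column is a multiple of a planar hat function, so it is independent of $x_3$. The sum over a CR column has period $1$ in $x_3$. In both cases the sum is invariant under all the translations that define columns. This proves (2) for $\bA$ and $\bC$. For $\bC^*$, note that $\int_\RE\Gamma_n\varphi$ is invariant under vertical translations of $\varphi$. A block of $\bT$ between different sweeps is zero or a block of $\bA$. The block within one sweep of depth $n$ commutes with the translations $2^n\ZZ$, because they preserve the lexicographic order. This proves the claim. It follows that $\bM^{-1/2}$, $\bG$, $Y(\lambda)$, $H(\lambda)$ and their $\lambda$-derivatives are almost local, uniformly in $\lambda$.

Let $X$ be local of order $r$ on $\cE$, and let $|n-m|\le r$. By (2), $X_{nm}1=\bar X_{nm}1$ for a number $\bar X_{nm}$. Let $f\in E_j$ with $j\ge n+r$. By (1), $(X_{nm}-\bar X_{nm})f$ vanishes outside an $O(2^{n+r})$-neighborhood of $2^j\ZZ$. Inside, it depends only on the values of $f$ in a neighborhood of comparable size. Thus
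\begin{equation}\label{eqn:slow}
\|(X_{nm}-\bar X_{nm})f\|\lesssim(\|X_{nm}\|+|\bar X_{nm}|)\,2^{(n+r-j)/2}\|f\| .
\end{equation}
In particular, $\bar X_{nm}=\lim_{j\to\infty}\langle X_{nm}f_j,f_j\rangle$ with $f_j:=2^{-j/2}1_{[0,2^j)}$, and $|\bar X_{nm}|\le\|X_{nm}\|$. Now define
\begin{gather*}
H_{nm}^\infty=\lim_{i\to\infty}\dil^{-i}H_{n+i,m+i}\dil^{i},\\
\bar H_{nm}=\lim_{j\to\infty}\langle H_{nm}f_j,f_j\rangle,\qquad F_{n-m}=\lim_{j\to\infty}\langle H_{nm}^\infty f_j,f_j\rangle .
\end{gather*}
These limits exist for local matrices, by (3) and \eqref{eqn:slow}. They are linear and do not increase norms. So they exist for $H$, and they commute with $\partial_\lambda$. Approximating $H$ to order $|n-m|-1$ gives \eqref{eqn:L1}. Order $\min(n,m)$, combined with \eqref{eqn:L1}, gives \eqref{eqn:L2}. Order $\lfloor(j-\max(n,m))/2\rfloor$ and \eqref{eqn:slow} give \eqref{eqn:L3} for $H$, and the bound for $H^\infty$ follows in the limit.
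\end{proof}

\subsection*{Waves in the Level Index}
Define the symbol $F$ by
$$F(2-2\cos\omega,\lambda)=\sum_nF_n(\lambda)e^{\ii n\omega}.$$
It is a Chebyshev series with rapidly decreasing coefficients, so it is smooth on $[0,4]\times[-\gamma/4,\gamma/4]$. We write $\mu=2-2\cos\theta$.

\begin{lemma}\label{lm:symbol}
There are $\theta_0\in(0,1]$ and a smooth function $\lambda(\theta)\ge0$ on $[0,\theta_0]$, with $\lambda(0)=0$ and $\frac{d}{d\theta}\sqrt{\lambda(\theta)}\simeq1$, such that
$$F(t,\lambda(\theta))=(t-\mu)\,g_\theta(t),$$
where $g_\theta(t)$ is smooth and positive for $(t,\theta)\in[0,4]\times[0,\theta_0]$.
\end{lemma}
\begin{proof}
Operator inequalities pass to symbols. To see this, test with $w_n=y_{n-i}f_j$ for a finitely supported scalar sequence $y$, and let first $j\to\infty$ and then $i\to\infty$. So \eqref{eqn:H0} gives $F(t,0)\gtrsim t$. Likewise, $\chi_0(\bG)^2\ge\gamma\chi_0(\bG)$ gives $-\partial_\lambda F(t,0)\ge\gamma(1-F(t,0))$.

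We show that $F(0,0)=0$. On the positive quadrant, the function
$$\phi_m=\max\{0,1-2^{-m}\max(x_1,x_2)\}$$
has Dirichlet integral $1$. For $0\le n_1<n_2$, the mean of $\phi_{n_2}-\phi_{n_1}$ over $(0,2^n)^2$ is $1_{[n_1,n_2]}(n)+O(2^{-|n-n_1|}+2^{-|n-n_2|})$. In \eqref{eqn:H0}, take $w_n=1_{[n_1,n_2]}(n)f_j$. Let $v$ vanish on $W^-$ and interpolate $(\phi_{n_2}-\phi_{n_1})f_j(x_3)$ at the CR nodes of $W^+$. The interpolation is exact except in two horizontal layers of bounded thickness, whose contribution tends to zero as $j\to\infty$. Hence $\sum_{n,m=n_1}^{n_2}\bar H_{nm}(0)\lesssim1$. Letting $n_1\to\infty$ with $r=n_2-n_1+1$ fixed, we get $\sum_{|n|<r}(r-|n|)F_n(0)\lesssim1$ for every $r$. Thus $F(0,0)\le0$, and so $F(0,0)=0$.

It follows that $\partial_tF(0,0)>0>\partial_\lambda F(0,0)$. By the implicit function theorem, $F(\mu,\lambda)=0$ has a solution $\lambda$ equal to $\mu$ times a smooth positive function of $\mu$. The quotient
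$$g_\theta(t)=\int_0^1\partial_tF(\mu+s(t-\mu),\lambda(\theta))\,ds$$
is smooth, and $g_0(t)=F(t,0)/t\gtrsim1$. It remains positive for small $\theta$.
\end{proof}

From now on $\lambda=\lambda(\theta)$. Let $\Pi_j$ be the orthogonal projection onto the Haar space $E_{j-1}\ominus E_j$. Then $\sum_{j\in\ZZ}\Pi_j=I$, and $E_n$ is the range of $\sum_{j>n}\Pi_j$. So the $j$-th component of $w\in\cE$ lives on the depths $0\le n<j$. We now describe the reflection at the two ends of this range.

\begin{lemma}\label{lm:waves}
After decreasing $\theta_0$, the following hold uniformly for $0<\theta\le\theta_0$.

{\rm(a)} There is a unitary operator $U$ on $L^2(\RE)$ with
\begin{equation}\label{eqn:U}
U\dil=e^{2\ii\theta}\dil U,\qquad\|\Pi_jU\Pi_{j'}\|=O(|j-j'|^{-\infty}).
\end{equation}
For every $\psi$ with finitely many nonzero components $\Pi_{j'}\psi$, there are $w_n^\infty\in E_n$ such that $\sum_mH_{nm}^\infty w_m^\infty=0$ for all $n\in\ZZ$ and, for $j>n$,
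\begin{equation}\label{eqn:top}
\big\|\Pi_j\big(w_n^\infty-e^{\ii\theta n}\psi-e^{-\ii\theta n}U\psi\big)\big\|\le\sum_{j'}O\big((j-n+|j-j'|)^{-\infty}\big)\|\Pi_{j'}\psi\| .
\end{equation}

{\rm(b)} There is a real sequence $(y_n)_{n\ge0}$ with $\sup_n|y_n|=1$ and $\sum_m\bar H_{nm}y_m=0$ for all $n\ge0$. For some real $\beta$ and some complex $\xi$ with $|\xi|\lesssim1$, it satisfies
\begin{equation}\label{eqn:bottom}
y_n=\xi\,(e^{\ii\theta n}+e^{\ii\beta}e^{-\ii\theta n})+O(n^{-\infty}).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to a half line.} Identify $(w_n)_{n\in\ZZ}$ with the $L^2(\RE)$-valued sequence $x_s=\sum_j\Pi_jw_{j-s}$, $s\ge1$. This identification is unitary. It turns $H^\infty$ into a self-adjoint matrix $(X_{st})$ with
$$\Pi_jX_{st}\Pi_{j'}=\Pi_jH_{nm}^\infty\Pi_{j'},\qquad n=j-s,\quad m=j'-t .$$
Each $X_{st}$ commutes with $\dil$. We claim that
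\begin{equation}\label{eqn:Z}
\|\Pi_j(X_{st}-F_{s-t})\Pi_{j'}\|=O\big((s+t+|j-j'|)^{-\infty}\big).
\end{equation}
The block in question equals $\Pi_j(H_{nm}^\infty-F_{n-m})\Pi_{j'}$, and $|j-j'|\le|n-m|+s+t$. By symmetry we may assume $t\ge s$. If $|n-m|\ge t/2$, use \eqref{eqn:L1}. Otherwise $j'-1-\max(n,m)>t/2-1$, and we use \eqref{eqn:L3} on $E_{j'-1}$.

Let $(\Delta x)_s=2x_s-x_{s-1}-x_{s+1}$, with $x_0=0$. For smooth $g$, odd reflection shows that $g(\Delta)$ has the entries $\hat g_{s-t}-\hat g_{s+t}$, where $\hat g_n$ are the Fourier coefficients of $g(2-2\cos\omega)$. So $g(\Delta)$ acts boundedly on bounded sequences and preserves rapid decrease. It maps $e^{\pm\ii\theta s}$ to $g(\mu)e^{\pm\ii\theta s}+O(s^{-\infty})$. With $G=g_\theta(\Delta)^{-1/2}$, Lemma~\ref{lm:symbol} and \eqref{eqn:Z} give
$$GXG=\Delta-\mu+V,\qquad\|\Pi_jV_{st}\Pi_{j'}\|=O\big((s+t+|j-j'|)^{-\infty}\big).$$
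The matrix $V$ is self-adjoint, and its entries are norm continuous in $\theta\in[0,\theta_0]$. At $\theta=0$, dilating \eqref{eqn:H0} gives $X\gtrsim\Delta$. Since $G$ commutes with $\Delta$,
\begin{equation}\label{eqn:nores}
\Delta+V\gtrsim\Delta\qquad\mbox{for }\theta=0 .
\end{equation}

\emph{Step 2: an invertible equation.} Let $\ell_p^2$ carry the norm $(\sum_ss^{2p}\|x_s\|^2)^{1/2}$. Put
$$\zeta_s=\sin\theta s,\qquad R_{st}=\frac{\sin(\theta\min(s,t))\cos(\theta\max(s,t))}{\sin\theta}.$$
Then $(\Delta-\mu)\zeta=0$, $(\Delta-\mu)R=I$ and $|R_{st}|\le\min(s,t)$. By dominated convergence, $R:\ell_2^2\to\ell_{-2}^2$ and $V:\ell_{-2}^2\to\ell_p^2$ (for any $p$) are norm continuous in $\theta\ge0$.

At $\theta=0$ we have $R=\Lambda\Lambda^*$, where $(\Lambda z)_s=z_1+\dots+z_s$ is bounded from $\ell^2$ to $\ell_{-2}^2$. Test \eqref{eqn:nores} with $x=\Lambda z$, where $z$ is finitely supported and has zero sum. Such $z$ are dense in $\ell^2$, and $\langle\Delta x,x\rangle=\|z\|^2$. Hence $I+\Lambda^*V\Lambda\gtrsim I$. It follows that $I+\Lambda\Lambda^*V$ is invertible on $\ell_{-2}^2$. By continuity, $I+RV$ has a uniformly bounded inverse for small $\theta$.

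\emph{Step 3: proof of {\rm(a)}.} For $f\in L^2(\RE)$, the sequence $x=(I+RV)^{-1}\zeta f$ solves $(\Delta-\mu+V)x=0$. Note that
\begin{equation}\label{eqn:R}
(Rz)_s=\cos\theta s\sum_{t\ge1}\frac{\sin\theta t}{\sin\theta}\,z_t+\sum_{t>s}\frac{\sin\theta(s-t)}{\sin\theta}\,z_t ,
\end{equation}
and that both quotients are bounded by $t$ in modulus. With $z=Vx$, we obtain
$$x_s=\sin(\theta s)f+\cos(\theta s)Kf+O(s^{-\infty})\|f\|,\qquad K=-\frac{\zeta^*V(I+RV)^{-1}\zeta}{\sin\theta}.$$
The operator $K$ is uniformly bounded. It is self-adjoint, because $V(I+RV)^{-1}=(I+VR)^{-1}V$. So $S=(K-\ii)(K+\ii)^{-1}$ is unitary, and it commutes with $\dil$. Replace $f$ by $2(K+\ii)^{-1}f$ and $x$ by $g_\theta(\mu)^{1/2}Gx$. We obtain a solution of $Xx=0$ of the form
$$x_s=e^{-\ii\theta s}f+e^{\ii\theta s}Sf+\Xi_sf,\qquad\|\Xi_s\|=O(s^{-\infty}).$$

Let $\jj=\sum_jj\Pi_j$, and conjugate this construction by $e^{\ii\omega\jj}$. The scalar matrices $R$ and $G$ are unchanged. The conjugate of $V:\ell_{-2}^2\to\ell_p^2$ is smooth in $\omega$, with uniform bounds on every derivative. Products and inverses inherit this property. Hence so do $S$ and $\Xi_s$, the latter with bounds $O(s^{-\infty})$. The blocks with $j-j'$ fixed form one Fourier coefficient in $\omega$. Therefore
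$$\|\Pi_jS\Pi_{j'}\|=O(|j-j'|^{-\infty}),\qquad\|\Pi_j\Xi_s\Pi_{j'}\|=O((s+|j-j'|)^{-\infty}).$$
Now take $f=e^{\ii\theta\jj}\psi$ and $U=e^{\ii\theta\jj}Se^{\ii\theta\jj}$, and return to the variable $n=j-s$. This gives \eqref{eqn:top}. The identity $e^{\ii\theta\jj}\dil=e^{\ii\theta}\dil e^{\ii\theta\jj}$ gives \eqref{eqn:U}.

\emph{Step 4: proof of {\rm(b)}.} Put $s=n+1$. By \eqref{eqn:L2}, $G\bar HG=\Delta-\mu+\bar V$, with scalar entries $\bar V_{st}=O((s+t)^{-\infty})$. The operator $R\bar V$ is compact on the scalar space $\ell_{-2}^2$. By the Fredholm alternative, there is a real $x\ne0$ such that $x+R\bar Vx$ is a multiple of $\zeta$, possibly zero. By \eqref{eqn:R}, $x$ is bounded, and $y=Gx$ solves $\bar Hy=0$.

Normalize so that $\sup|y_n|=1$. Then $\sup|x_s|\lesssim1$. By \eqref{eqn:R} again, $x$ is a real combination of $\sin\theta s$ and $\cos\theta s$, plus a term that is uniformly $O(s^{-\infty})$. Letting $s\to\infty$ shows that the amplitude of this combination is $\lesssim1$. Applying $G$ gives \eqref{eqn:bottom}.
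\end{proof}

\subsection*{Approximate Eigenvectors}
The two solutions in Lemma~\ref{lm:waves} match if $U\psi=e^{\ii\beta}\psi$. We know neither $U$ nor $\beta$, but \eqref{eqn:U} allows us to rotate any approximate eigenvalue of $U$ by multiples of $2\theta$. Given a large integer $N$, we call $\theta\in[10/N,\theta_0]$ \emph{admissible} if $\theta=\pi p/q$ with $p,q$ coprime and $N/8<q\le N$.

\begin{proposition}\label{prop:quasi}
For large $N$ and admissible $\theta$, there is a nonzero $w\in\cE$, supported in the depths $n\le8N$, with $\|H(\lambda(\theta))w\|\lesssim\theta N^{-2}\|w\|$.
\end{proposition}
\begin{proof}
\emph{Step 1: matching the phases.} Choose a point $e^{\ii\beta_0}$ in the spectrum of $U$, and a unit vector $\psi_0$ with $\|(U-e^{\ii\beta_0})\psi_0\|\le1/N$. Let $\vartheta(j)=\max\{0,1-2|j|/N\}$ and $\Theta_i=\sum_j\vartheta(j-i)\Pi_j$. Then $\sum_{i\in\ZZ}\Theta_i^2=\|\vartheta\|_{\ell^2}^2I$. Splitting $U$ into its block diagonals and using \eqref{eqn:U}, we get
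\begin{align*}
\Big(\sum_i\|(U\Theta_i-\Theta_iU)\psi_0\|^2\Big)^{1/2}&\le\sum_{r\in\ZZ}O(|r|^{-\infty})\,\|\vartheta-\vartheta(\cdot-r)\|_{\ell^2}\\
&\lesssim N^{-1}\|\vartheta\|_{\ell^2}.
\end{align*}
So some $\Theta_i\psi_0\ne0$ satisfies $\|(U-e^{\ii\beta_0})\Theta_i\psi_0\|\lesssim N^{-1}\|\Theta_i\psi_0\|$.

There are $q$ consecutive powers of $\dil$ that move all components of this vector into $5N\le j\le7N$. By \eqref{eqn:U}, they multiply the approximate eigenvalue by all the $q$-th roots of unity. One of the products is within $\pi/q<8\pi/N$ of $e^{\ii\beta}$. We have thus found a unit vector $\psi$, with components in $[5N,7N]$, such that
$$\|U\psi-e^{\ii\beta}\psi\|\lesssim N^{-1}.$$
Put $\varrho=\sum_{j>9N/2}\Pi_j(U\psi-e^{\ii\beta}\psi)$. The omitted components are $O(N^{-\infty})$.

\emph{Step 2: gluing.} Let $w^\infty$ correspond to $\psi$. By \eqref{eqn:U} and \eqref{eqn:top}, we have $\|w_n^\infty\|\lesssim1$ for all $n$, and $\|w_n^\infty\|=O(n^{-\infty})$ for $n\ge8N$. For $n\le4N$,
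$$w_n^\infty=e^{\ii\theta n}\psi+e^{-\ii\theta n}U\psi+O(N^{-\infty}).$$
Let $\eta_n=\eta(n/N)$, where $\eta$ is a fixed smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$w_n=(1-\eta_n)y_n\psi+\xi\eta_nw_n^\infty\in E_n,\qquad n\ge0 .$$
For $n\ge3N$, \eqref{eqn:L1} and \eqref{eqn:L2} give $(Hw)_n=\xi(H^\infty w^\infty)_n+O(n^{-\infty})=O(n^{-\infty})$.

Let $n<3N$. The depths $m>4N$ contribute $O(N^{-\infty})$ to $(Hw)_n$. For $m\le4N$, \eqref{eqn:bottom} gives
$$w_m=y_m\psi+\xi\eta_me^{-\ii\theta m}\varrho+O(N^{-\infty}).$$
Both $\psi$ and $\varrho$ lie in $E_{\lfloor9N/2\rfloor}$, and $\eta_m=0$ for $m\le N$. Hence \eqref{eqn:L3} and \eqref{eqn:L2} give
$$(Hw)_n=\Big(\sum_m\bar H_{nm}y_m\Big)\psi+\xi\Big(\sum_mF_{n-m}\eta_me^{-\ii\theta m}\Big)\varrho+O(N^{-\infty}).$$
The first sum vanishes. By Lemma~\ref{lm:symbol}, convolution with $(F_n)$ is the second difference operator $\Delta-\mu$ on $\ZZ$, followed by a uniformly bounded convolution. Moreover,
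$$\big((\Delta-\mu)(\eta_me^{-\ii\theta m})\big)_n=e^{-\ii\theta n}\big[(\eta_n-\eta_{n-1})e^{\ii\theta}-(\eta_{n+1}-\eta_n)e^{-\ii\theta}\big].$$
This is $O(\theta/N+N^{-2})=O(\theta/N)$, and it vanishes outside $[N,2N]$. Since $\|\varrho\|\lesssim N^{-1}$, we conclude that
\begin{equation}\label{eqn:res}
\|Hw\|\lesssim|\xi|\,\theta N^{-3/2}+O(N^{-\infty}).
\end{equation}

\emph{Step 3: the norm of $w$.} Since $\theta\ge10/N$, we have
$$\sum_{n=0}^N|e^{\ii\theta n}+e^{\ii\beta}e^{-\ii\theta n}|^2\ge2N-2/\sin\theta\ge N.$$
As $w_n=y_n\psi$ for $n\le N$, \eqref{eqn:bottom} gives $\|w\|\ge|\xi|\sqrt N-C$. If $|\xi|\sqrt N\le2C$, then $|y_n|\le\frac12$ for all $n>N$, so the supremum of $|y_n|$ is attained at some $n\le N$ and $\|w\|\ge1$. In both cases $\|w\|\gtrsim1+|\xi|\sqrt N$. With \eqref{eqn:res}, this proves the estimate. Removing the depths $n>8N$ changes $w$ by $O(N^{-\infty})$.
\end{proof}

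\begin{proposition}\label{prop:transfer}
In Example~\ref{ex:edge}, let $L$ be large, $\cJ\ge L^6$ and $N=\lfloor L/12\rfloor$. For every admissible $\theta$, the operator $BA$ has an eigenvalue $\lambda'$ with $|\sqrt{\lambda'}-\sqrt{\lambda(\theta)}|\lesssim L^{-2}$.
\end{proposition}
\begin{proof}
Take $w$ from Proposition~\ref{prop:quasi}, and apply to it a local approximation of $Y(\lambda)$ of order $N$. The resulting $\bc$ is supported in depths at most $9N$, and within $2^{9N}$ of the axis. By \eqref{eqn:BS}, $\|\bc\|\gtrsim\|w\|$ and
\begin{equation}\label{eqn:quasi}
\|\bQ(\bA-\lambda\bM)\bc\|\lesssim\theta N^{-2}\|\bc\|,
\end{equation}
where $\bQ$ is the projection onto the depths at most $10N$.

These depths come first in the list, so $\bT\bQ=\bQ\bT\bQ$. Hence $\bQ(\bA-\lambda\bM)\bQ$ is determined by $\bQ\bT\bQ$. It couples only nodes within $C2^{10N}$ of each other, and it commutes with the vertical translation by $2^{10N}$. Cut $\RE^3$ by horizontal planes at spacing $2^{11N}$. By averaging, we can place them so that the part of $\bc$ within $2C2^{10N}$ of the planes has norm $O(2^{-N/2})\|\bc\|$. Remove this part. The remaining pieces have disjoint supports, and so do their images. So one nonzero piece still satisfies \eqref{eqn:quasi}, and we call it $\bc$ again.

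Enlarge Example~\ref{ex:edge} by the factor $2^L\ge2^{12N}$. This does not change its matrices, and level $l\le L$ becomes depth $L-l$. Translate $\bc$ so that its support is within $O(2^{11N})$ of the midpoint of $e_1$. In such a neighborhood, $\kappa=\cJ$ on $W$ and $\kappa=1$ outside $W$.

Consider the normalized basis functions of depth at most $10N$ in this neighborhood. Those with node outside $\overline W$ vanish on $W$. Each of the others equals, on $W$, the model function times $\cJ^{-1/2}(1+O(\cJ^{-1}))$, and has energy $O(\cJ^{-1})$ outside $W$. Split the Gram matrix into the contributions of $W$ and of its complement. Each contribution is a diagonal scaling of the normalized Gram matrix for the coefficient $1_W$ or $1-1_W$, to which \eqref{eqn:blocks} applies. It follows that, on these indices, the matrix $\bT$ of the example is within $O(\cJ^{-1/2})$ in norm of a direct sum whose first summand is the model matrix.

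Since $\cJ^{-1/2}\le L^{-3}\lesssim\theta N^{-2}$, the bound \eqref{eqn:quasi} holds for the matrices of the example. By \eqref{eqn:blocks}, the rows of depth greater than $10N$ contribute $O(2^{-N/2})\|\bc\|$, so $\bQ$ may be omitted. Thus $\bM^{-1/2}\bA\bM^{-1/2}$ has an eigenvalue $\lambda'$ within $O(\theta N^{-2})$ of $\lambda(\theta)\simeq\theta^2$. For large $L$ it is nonzero, so it is an eigenvalue of $BA$ by Lemma~\ref{lm:matrix}. Taking square roots gives the claim.
\end{proof}

\begin{theorem}\label{thm:thick}
There are $t_0,a,b,L_1>0$, depending only on $\nu$, such that the following holds in Example~\ref{ex:edge} for $L\ge L_1$ and $\cJ\ge L^6$. The square roots of the eigenvalues of $BA$ contain a set $\Sigma\subset[1/L,t_0]$ that is thick with constants $t_0,a,b$.
\end{theorem}
\begin{proof}
Let $I$ be an interval of length $10/N$. By Dirichlet's theorem, each point of $I$ is within $1/(qN)$ of a reduced fraction $p/q$ with $q\le N$. Distinct fractions with $q,q'\le N/8$ differ by at least
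$$\frac1{qq'}\ge\frac4{qN}+\frac4{q'N}.$$
So the open intervals of radius $4/(qN)$ about these fractions are disjoint. If $p/q$ is within $1/(qN)$ of $I$, its interval lies within $5/N$ of $I$. Hence the points of $I$ within $1/(qN)$ of a fraction with $q\le N/8$ have measure at most $\frac14\cdot\frac{20}N$. At least half of $I$ is therefore within $8/N^2$ of reduced fractions with $N/8<q\le N$.

Put $t_0=\sqrt{\lambda(\theta_0)}$, and recall that $\theta\mapsto\sqrt{\lambda(\theta)}$ is bi-Lipschitz. Take $a$ large, and consider any subinterval of $[0,t_0]$ of length $a/L$. By the above and Proposition~\ref{prop:transfer}, its middle third contains a set of measure $\gtrsim1/L$ whose points are within $O(L^{-2})$ of square roots of eigenvalues. Let $\Sigma$ be a maximal $L^{-2}$-separated subset of the square roots in $[1/L,t_0]$. The same set is then within $O(L^{-2})$ of $\Sigma$. So the subinterval contains $\gtrsim L$ points of $\Sigma$.
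\end{proof}

Under these assumptions, Lemma~\ref{lm:outlier} and Theorem~\ref{thm:thick} show in particular that $\cK_m(BA)\simeq L^2$ for $P\le m\le bL-1$.

\section{A Lower Bound for the PCG Algorithm}
\label{sec:pcg}

The PCG polynomial has to fall from $1$ at the origin to a small value at each of the $P$ smallest eigenvalues. It also has to stay small on the thick set. We now show that these two requirements force its degree to be large.

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $\nu$, and for each $P$ a number $L_0=L_0(P,\nu)$, with the following property. In Example~\ref{ex:edge}, let $L\ge L_0$ and $\cJ\ge L^6$. Then there is a right hand side for which PCG in exact arithmetic, started from $u_0=0$, satisfies
$$\frac{\|u-u_k\|_A}{\|u-u_0\|_A}\ge\min\Big\{\frac14,\ \cJ^{m_0/10}e^{-Ck/L}\Big\}\qquad\mbox{for all }0\le k\le cL^2 .$$
\end{theorem}
\begin{proof}
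Let $\Sigma$ be given by Theorem~\ref{thm:thick}. By Lemma~\ref{lm:outlier}, $\lambda_P\le C_P\cJ^{-1/2}<L^{-2}$ for large $L$. So we can choose $A$-orthonormal eigenvectors $z_1,\dots,z_P$ for $\lambda_1,\dots,\lambda_P$, and $z^{(t)}$ for $t^2$, $t\in\Sigma$. Put
$$u=\sum_{i=1}^P2^{-i}z_i+\varsigma\sum_{t\in\Sigma}z^{(t)},\qquad f=Au,$$
where $\varsigma>0$ is chosen so that $\|u\|_A=1$. Since $\#\Sigma\lesssim L^2$, we have $\varsigma\gtrsim1/L$.

Suppose that $\delta:=\|u-u_k\|_A\le\frac14$, so that $k\ge1$. Let $p$ be the PCG polynomial, and let $\tilde p$ be as in Lemma~\ref{lm:sample}. Then $|p(\lambda_i)|\le2^i\delta$, and $|p(t^2)|\lesssim L\delta$ on $\Sigma$. Consequently,
$$\tilde p(0)=1,\qquad|\tilde p(\lambda_i)|\le2^{i-2},\qquad\max_{[0,t_0^2]}|\tilde p|\lesssim L\delta\,e^{C'k/L}.$$

Interpolate $\tilde p$ at $\lambda_1,\dots,\lambda_P$. By Lemma~\ref{lm:outlier}, $\lambda_i/\lambda_{i+1}\le C_P\cJ^{-1/(2P)}$ for $i<P$, and this tends to zero as $L\to\infty$. At the origin, the $i$-th Lagrange polynomial has the value $\prod_{r\ne i}\lambda_r/(\lambda_r-\lambda_i)$. This tends to $1$ for $i=1$ and to $0$ for $i>1$. So for large $L$, the interpolant is at most $\frac34$ at the origin. The interpolation error formula and Markov's inequality, with $\deg\tilde p\le8k$, give
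$$\frac14\le\lambda_1\cdots\lambda_P\max_{[0,t_0^2]}|\tilde p^{(P)}|\le C_P\,\lambda_1\cdots\lambda_P\,k^{2P}L\,\delta\,e^{C'k/L}.$$
We have $\lambda_1\cdots\lambda_P\le C_P\cJ^{-3P/4}$ and $k^{2P}\le(2P)!\,L^{2P}e^{k/L}$. Also $L^{2P+1}\le L^{3P}\le\cJ^{P/2}$. Therefore
$$1\le C_P\,\cJ^{-P/4}e^{(C'+1)k/L}\,\delta .$$
For large $L$ we have $C_P\le\cJ^{P/20}$. Since $P/5=m_0/10$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:count}
Under the assumptions of Theorem~\ref{thm:main}, let $0<\delta<\frac14$ and $D=m_0\log\cJ+\log(1/\delta)$. Then, with constants depending only on $\nu$,
$$L\min\{L,D\}\lesssim k(\delta)\lesssim LD .$$
In particular, $k(\delta)\simeq L\,(m_0\log\cJ+\log(1/\delta))$ whenever $D\lesssim L$.
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:main}. The upper bound follows from \eqref{eqn:CG} with $m=P$ and Lemma~\ref{lm:outlier}.
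\end{proof}

\begin{remark}
For fixed $P$, the condition $D\lesssim L$ says that $\cJ$ and $1/\delta$ are bounded by a fixed power of $1/h$. It therefore covers iteration to any tolerance $h^s$. For the two cubes of \cite{Zhu}, Theorem~\ref{thm:upper} and \eqref{eqn:CG} give $k(\delta)\lesssim\log(2\cJ/\delta)$. So in the range of the corollary, replacing the common vertex by a common edge multiplies the worst-case iteration count by a factor of order at least $L$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is asymptotic, and we have not estimated $L_0$. Its right hand side depends on $L$ and $\cJ$, so it does not exclude faster convergence for smooth data. The power $6$ in $\cJ\ge L^6$ comes from the perturbation argument in Proposition~\ref{prop:transfer}, and we do not claim that it is optimal. Some growth of the jump is necessary, because $k(\delta)\lesssim\sqrt{\cJ}\log(2/\delta)$ by Theorem~\ref{thm:upper}.
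\end{remark}

\end{document}
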